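# Dimension, Digit Counts, and Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Lutz proved that finite-state dimension and strong dimension agree with Hausdorff and packing dimension on every set of sequences that is determined by the limit points of the digit frequencies. We obtain both equalities, and a pointwise entropy formula, under a much weaker hypothesis: the set need only be closed under exchanging adjacent digits at any number of disjoint places at once. This covers every condition on the running digit counts that ignores bounded errors.

We then find the exact reach of the principle. Fix a length-preserving congruence on strings, and consider the sets closed under simultaneously replacing blocks of bounded length by congruent blocks. The largest difference between finite-state and Hausdorff dimension on these sets equals the exponential growth rate of the congruence. The same holds for strong and packing dimension. The principle therefore holds exactly for congruences of subexponential growth.

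We also compute the supremum of these differences for sets defined by ergodic averages of continuous functions. It is 0 for one function, and it can be arbitrarily close to 1 for two Lipschitz functions. The proof uses a variational formula for the finite-state dimensions of an arbitrary nonempty set.

## 1 Introduction

Besicovitch [4] and Eggleston [9] discovered that entropy measures the Hausdorff dimension of sets defined by digit frequencies. Volkmann [23] and Cajar [6] extended this to *saturated* sets. These are the sets in which the membership of a sequence $S$ depends only on the set of limit points of the frequency vectors $\vec\pi(S_{<n})$ of its prefixes. Multifractal analysis later carried the theory from digits to ergodic averages [11, 2, 19] and to limit sets of empirical measures [20, 15].

Lutz's description of Hausdorff dimension by betting strategies [17] led to finite-state dimension [8], in which the bets are placed by a finite automaton. Finite-state strong dimension [1] is the corresponding version of packing dimension. The two *gaps*

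$$\dim_{\rm FS}(X)-\dim_{\rm H}(X)\qquad\text{and}\qquad {\rm Dim}_{\rm FS}(X)-\dim_{\rm P}(X)$$

are nonnegative, and both equal 1 when $X$ consists of one normal sequence. When they vanish, the polynomial-time, computable and constructive dimensions of $X$ are determined too. The main theorem of Gu and Lutz [14, Theorem 5.7] says that they vanish for saturated $X$, and that

$$\dim_{\rm H}(X)=\sup_{S\in X}\liminf_{n}\mathcal H(\vec\pi(S_{<n})),\qquad \dim_{\rm P}(X)=\sup_{S\in X}\limsup_{n}\mathcal H(\vec\pi(S_{<n})).\tag{1.1}$$

Saturation is a strong hypothesis. A saturated set cannot prescribe how fast the frequencies converge or when they take given values. We show that the gaps vanish as soon as $X$ is closed under simultaneous exchanges of adjacent digits. Formula (1.1) must then be replaced by an average of the entropies of successive blocks. For example, consider the binary sequences whose number of ones among the first $n$ digits is

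$$\frac n2-\frac{\sqrt n}{2}\sin(2\sqrt n)+O(1).\tag{1.2}$$

All four dimensions of this set equal $2-\log_2e\approx0.557$, whereas (1.1) would give 1. Classical dimensions under bounded deviation from a linear trend were studied by Fan and Schmeling [12].

Having the same digit counts is a length-preserving congruence on strings. Our main result, Theorems 5.1 and 5.2, treats all such congruences. Let $c_n$ be the number of classes of strings of length $n$ over an $m$-letter alphabet. Let $X$ range over the nonempty sets closed under simultaneously replacing blocks of bounded length by congruent blocks. Then

$$\max_X\big(\dim_{\rm FS}(X)-\dim_{\rm H}(X)\big)=\max_X\big({\rm Dim}_{\rm FS}(X)-\dim_{\rm P}(X)\big)=\lim_{n\to\infty}\frac{\log_m c_n}{n}.$$

So the gaps also vanish for counts of blocks of a fixed length and for densities of finitely many scattered patterns. For sets defined by a walk on a finitely generated group, up to bounded or sublinear error, they always vanish if and only if the group has subexponential growth.

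The multifractal theory suggests a second extension, to sets defined by ergodic averages of a family of continuous functions. Theorem 6.2 finds the supremum of the gaps for every such family. Its proof uses Theorem 6.1, which identifies the finite-state dimensions of any nonempty set with the classical dimensions of a closed saturated hull. That theorem builds on the block-entropy characterization of Ziv and Lempel [26] and of Bourke, Hitchcock, and Vinodchandran [5]. Its variational formula for a single sequence is due to Lutz, Nandakumar, and Pulari [18].

Sections 2 and 3 fix notation and collect the facts we use. Section 4 treats digit counts, Section 5 congruences, and Section 6 arbitrary sets and ergodic averages. The longer proofs are in the appendices.

## 2 Preliminaries

Fix $m\ge2$, and put $\Sigma=\{0,\dots,m-1\}$ and $\mathbf C=\Sigma^\infty$. Logarithms and the Shannon entropy $\mathcal H$ are in base $m$. We write $S[a..b)$ for the digits of $S$ in positions $a,\dots,b-1$, and $S_{<n}=S[0..n)$. Two sequences that first differ in position $n$ are at distance $m^{-n}$. The cylinder of a string $w$ is $[w]$.

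The vector of digit counts of $w$ is $\#(w)$, and $\vec\pi(w)=\#(w)/|w|$. Over any fixed finite alphabet, the number $R(w)$ of rearrangements of a string of length $n$ satisfies

$$n\mathcal H(\vec\pi(w))-O(\log n)\le\log R(w)\le n\mathcal H(\vec\pi(w)).\tag{2.1}$$

Let $\sigma$ be the shift. Let $\mathcal M$ be the compact space of $\sigma$-invariant Borel probability measures, with the weak* metric

$$\rho(\mu,\nu)=\sum_{k\ge1}2^{-k}\max_{x\in\Sigma^k}|\mu[x]-\nu[x]|.$$

The continuous functions $h_k(\mu)=\frac1k\mathcal H\big((\mu[x])_{x\in\Sigma^k}\big)$ decrease to the entropy $h(\mu)$, which is affine and upper semicontinuous [24].

For a nonempty string $w$, let $\mu_w\in\mathcal M$ be the measure on the orbit of $www\cdots$. Let $V(S)$ be the set of limit points of $\mu_{S_{<n}}$, or equivalently of $\frac1n\sum_{t<n}\delta_{\sigma^tS}$. It is nonempty, compact and connected.

## 3 The Four Dimensions

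**Definition** ([17, 1]). An *$s$-supergale* is a function $d:\Sigma^*\to[0,\infty)$ with $\sum_a d(wa)\le m^sd(w)$ for all $w$. The Hausdorff dimension $\dim_{\rm H}(X)$ is the infimum of the $s\ge0$ for which some $s$-supergale has $\limsup_n d(S_{<n})=\infty$ for all $S\in X$. Using $\liminf$ instead gives the packing dimension $\dim_{\rm P}(X)$.

**Definition** ([8, 1]). A *finite-state gambler* $G$ is a deterministic finite automaton with a probability vector on $\Sigma$, its bet, at each state. Let $P_G(w)$ be the product of the probabilities that $G$ gives to the successive digits of $w$, and let $L_G(w)=-\log P_G(w)$. The dimensions $\dim_{\rm FS}$ and ${\rm Dim}_{\rm FS}$ arise by allowing only the supergales $m^{s|w|}P_G(w)$ in the previous definition.

Equivalently, for nonempty $X$,

$$\dim_{\rm FS}(X)=\inf_G\sup_{S\in X}\liminf_n\frac{L_G(S_{<n})}n,\qquad {\rm Dim}_{\rm FS}(X)=\inf_G\sup_{S\in X}\limsup_n\frac{L_G(S_{<n})}n.\tag{3.1}$$

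For any $\epsilon>0$, a bet $\vec\beta$ can be replaced by a rational bet that is at least $m^{-\epsilon}\vec\beta$ in each coordinate. Hence the countably many gamblers with rational bets suffice.

**Theorem 3.1** ([10, 8, 1]).

1. *All four dimensions are monotone, and $\dim_{\rm H}$ and $\dim_{\rm P}$ are countably stable.*
2. *$\dim_{\rm H}\le\dim_{\rm P}\le{\rm Dim}_{\rm FS}$ and $\dim_{\rm H}\le\dim_{\rm FS}\le{\rm Dim}_{\rm FS}$.*
3. *If $W_n\subseteq\Sigma^n$, and each $S\in X$ has $S_{<n}\in W_n$ for all large $n$, then $\dim_{\rm P}(X)\le\limsup_n\frac1n\log|W_n|$.*

In particular, both gaps are at least $\dim_{\rm FS}(X)-\dim_{\rm P}(X)$. The next lemma is standard. Its first part goes back to Barron [3].

**Lemma 3.2.**

1. *Let $\nu$ be a Borel probability measure on $\mathbf C$, and let $P:\Sigma^*\to[0,\infty)$ satisfy $\sup_n\sum_{|w|=n}P(w)<\infty$. For $\nu$-almost every $S$, we have $P(S_{<n})\le n^2\nu[S_{<n}]$ for all large $n$.*
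2. *Let $\emptyset\ne A_j\subseteq\Sigma^{\ell_j}$ with $\ell_j\ge1$. Put $n_j=\ell_1+\dots+\ell_j$, and assume $n_{j+1}/n_j\to1$. The set of concatenations $Y=A_1A_2\cdots$ satisfies*
$$\dim_{\rm H}(Y)\ge\liminf_j\frac1{n_j}\sum_{i\le j}\log|A_i|,\qquad\dim_{\rm P}(Y)\ge\limsup_j\frac1{n_j}\sum_{i\le j}\log|A_i|.$$

*Proof.* The strings of length $n$ that violate the inequality in part 1 have total $\nu$-measure $O(n^{-2})$, so the Borel–Cantelli lemma applies.

For part 2, let $\nu$ choose the blocks independently and uniformly. At every $S\in Y$, the lower and upper limits of $-\frac1n\log\nu[S_{<n}]$ are the two displayed limits. If $d$ is an $s$-supergale, part 1 gives $d(S_{<n})\le n^2m^{sn}\nu[S_{<n}]$ for large $n$, almost surely. This bound tends to 0 when $s$ is below the lower limit. It tends to 0 along a subsequence when $s$ is below the upper limit. □

We also use the following result of Pfister and Sullivan. For the packing formula, see Hou, Tian, and Zhang.

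**Theorem 3.3** ([20, 15]). *For every nonempty compact connected $K\subseteq\mathcal M$, the set $\{S\mid V(S)=K\}$ is nonempty. Its Hausdorff dimension is $\inf_Kh$, and its packing dimension is $\max_Kh$.*

## 4 Running Counts of Digits

**Definition.** A *swap* of a sequence chooses a finite or infinite family of disjoint pairs of adjacent positions and exchanges the digits in each pair. A set is *swap-closed* if it contains every swap of each of its members.

A swap changes each coordinate of $\#(S_{<n})$ by at most 1. Thus every condition on these counts that ignores bounded errors defines a swap-closed set. In particular, the saturated sets of [14] are swap-closed.

**Theorem 4.1.** *For every $S\in\mathbf C$, the limit*

$$\underline e(S)=\lim_{\ell\to\infty}\liminf_{j\to\infty}\frac1j\sum_{i<j}\mathcal H\big(\vec\pi(S[i\ell..(i+1)\ell))\big)\tag{4.1}$$

*exists, and so does the limit $\overline e(S)$ defined with $\limsup_j$. If $X\ne\emptyset$ is swap-closed, then*

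$$\dim_{\rm FS}(X)=\dim_{\rm H}(X)=\sup_{S\in X}\underline e(S),\qquad{\rm Dim}_{\rm FS}(X)=\dim_{\rm P}(X)=\sup_{S\in X}\overline e(S).$$

Closure under finitely many exchanges would not suffice. The finite modifications of a normal sequence form a countable set of finite-state dimension 1.

**Corollary 4.2.** *Let $p_0,p_1,\dots$ be probability vectors on $\Sigma$ with $p_{t+1}-p_t\to0$, and let*

$$X_p=\Big\{S\ \Big|\ \#(S_{<n})=\sum_{t<n}p_t+O(1)\Big\}.$$

*Then $X_p\neq\emptyset$ and $\dim_{\rm FS}(X_p)=\dim_{\rm H}(X_p)=\liminf_n\frac1n\sum_{t<n}\mathcal H(p_t)$. The corresponding upper limit equals ${\rm Dim}_{\rm FS}(X_p)$ and $\dim_{\rm P}(X_p)$.*

*Proof.* Put $D_n=\sum_{t<n}p_t-\#(S_{<n})$, and choose the digit in position $n$ to index a largest coordinate of $D_n+p_n$. That coordinate is positive, so by induction all coordinates of $D_n$ exceed $-1$. They sum to 0 and are therefore bounded. Hence $X_p\ne\emptyset$.

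Let $S\in X_p$, and fix $\ell$. The frequency vector of the $i$th block of length $\ell$ is within $C_S/\ell+o(1)$ of every $p_t$ with $t$ in that block, as $i\to\infty$. Here $C_S$ does not depend on $\ell$. By uniform continuity of $\mathcal H$, the numbers $\underline e(S)$ and $\overline e(S)$ are the two stated limits. Now apply Theorem 4.1. □

The set described by (1.2) is $X_p$ with $m=2$ and $p_t(1)=\int_t^{t+1}\sin^2\sqrt x\,dx$. Its four dimensions are therefore

$$\frac1\pi\int_0^\pi\mathcal H(\cos^2\theta,\sin^2\theta)\,d\theta=2-\log_2e.$$

Theorem 4.1 also contains the formula of Gu and Lutz.

**Corollary 4.3** (Theorem 5.7 of [14]). *If $X\neq\emptyset$ is saturated in the sense of [14], then both gaps vanish and (1.1) holds.*

*Proof.* Theorem 4.1 and concavity of $\mathcal H$ give everything except the lower bounds in (1.1). Given $S\in X$, let $p_t=\vec\pi(S_{<\lceil\log(t+2)\rceil})$. For each $\epsilon>0$ we have $\max_{\epsilon n\le t\le n}|p_t-p_n|\to0$. Hence $\vec\pi(T_{<n})-p_n\to0$ for every $T\in X_p$, so $X_p\subseteq X$. Likewise, $\frac1n\sum_{t<n}\mathcal H(p_t)-\mathcal H(p_n)\to0$. Corollary 4.2 gives the lower bounds. □

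## 5 Saturated Sets and Growth

**Definition.** A *congruence* is an equivalence relation $\equiv$ on $\Sigma^*$ such that $u\equiv v$ implies $|u|=|v|$ and $xuy\equiv xvy$ for all strings $x,y$. Let $c_n$ be the number of its classes in $\Sigma^n$. Since $c_{n+n'}\le c_nc_{n'}$, the *growth rate* $\gamma=\lim_n\frac1n\log c_n$ exists.

**Definition.** A sequence $T$ is a *rewriting* of $S$ if $S=u_0u_1\cdots$ and $T=v_0v_1\cdots$ for nonempty strings with $u_i\equiv v_i$ and $\sup_i|u_i|<\infty$. A set is *$\equiv$-saturated* if it contains every rewriting of each of its members.

The congruence need not be computable, and the set need not be measurable.

Let $\langle w\rangle$ be the class of $w$, and put $F(w)=\log|\langle w\rangle|$. Then $0\le F(w)\le|w|$ and $F(uv)\ge F(u)+F(v)$. Define

$$F_\ell(S,n)=\sum_{i<\lfloor n/\ell\rfloor}F\big(S[i\ell..(i+1)\ell)\big),$$

$$\underline e_\equiv(S)=\sup_\ell\liminf_n\frac{F_\ell(S,n)}n,\qquad\overline e_\equiv(S)=\sup_\ell\limsup_n\frac{F_\ell(S,n)}n.$$

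**Theorem 5.1.** *Let $\equiv$ be a congruence with growth rate $\gamma$, and let $X\neq\emptyset$.*

1. *$\dim_{\rm FS}(X)\le\sup_X\underline e_\equiv+\gamma$ and ${\rm Dim}_{\rm FS}(X)\le\sup_X\overline e_\equiv+\gamma$.*
2. *If $X$ is $\equiv$-saturated, then $\dim_{\rm H}(X)\ge\sup_X\underline e_\equiv$ and $\dim_{\rm P}(X)\ge\sup_X\overline e_\equiv$. In particular, both gaps of $X$ are at most $\gamma$.*

The bound $\gamma$ is attained for every congruence.

**Theorem 5.2.** *For every congruence with growth rate $\gamma$, there are a number $\alpha$ and a nonempty $\equiv$-saturated set $X$ such that*

$$\dim_{\rm H}(X)=\dim_{\rm P}(X)=\alpha,\qquad\dim_{\rm FS}(X)={\rm Dim}_{\rm FS}(X)=\alpha+\gamma.$$

Together, the two theorems give the following criterion.

**Corollary 5.3.** *For a congruence $\equiv$, the following are equivalent.*

1. *$\gamma=0$.*
2. *$\dim_{\rm FS}=\dim_{\rm H}$ on all $\equiv$-saturated sets.*
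3. *${\rm Dim}_{\rm FS}=\dim_{\rm P}$ on all $\equiv$-saturated sets.*

*When they hold, the common values on a nonempty $\equiv$-saturated set $X$ are $\sup_X\underline e_\equiv$ and $\sup_X\overline e_\equiv$, respectively.*

Saturation is easy to check, because a sequence and its rewriting have congruent prefixes at a set of lengths with bounded gaps. Here are two examples in which $c_n$ grows polynomially, so that $\gamma=0$.

- **Blocks.** Write $u\equiv_kv$ if $u=v$, or if $u$ and $v$ have the same length $n\ge k$, the same first $k-1$ digits, the same last $k-1$ digits, and the same number of occurrences of each $x\in\Sigma^k$. This is $k$-abelian equivalence [16]. Every condition on the running counts of $k$-blocks that ignores bounded errors defines an $\equiv_k$-saturated set.
- **Scattered patterns.** Call two strings congruent if each string of length at most $k$ occurs equally often in them as a subsequence. This is $k$-binomial equivalence [21]. The density of $x$ in $S_{<n}$ is its number of such occurrences divided by $\binom n{|x|}$. For $|x|\le k$, a rewriting changes this density by $O(1/n)$. Every condition on these densities that ignores such errors defines a saturated set for this congruence.

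Groups supply further examples. Identify $\Sigma$ with a finite symmetric generating set of a group $\Gamma$, containing the identity. Let $\bar w\in\Gamma$ be the product of the letters of $w$. Let $\Delta_n(S,T)$ be the distance between $\overline{S_{<n}}$ and $\overline{T_{<n}}$ in the left-invariant word metric. Here the growth rate remains the best bound even if sublinear errors are ignored, as they are for frequencies.

**Theorem 5.4.** *Let $B_n$ be the ball of radius $n$ in $\Gamma$, and let $\gamma=\lim_n\frac1n\log|B_n|$.*

1. *If $X$ is closed under the relation $\Delta_n(S,T)=O(1)$, then both gaps of $X$ are at most $\gamma$.*
2. *For every $\epsilon>0$, some set closed under the relation $\Delta_n(S,T)=o(n)$ has both gaps at least $\gamma-\epsilon$.*

## 6 Arbitrary Sets and Ergodic Averages

For nonempty $X\subseteq\mathbf C$, let $\mathcal V(X)$ be the closure of $\{V(S)\mid S\in X\}$ in the Hausdorff metric on compact subsets of $\mathcal M$. It is a compact family of connected sets. The *hull* of $X$ is $\widehat X=\{S\mid V(S)\in\mathcal V(X)\}$.

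**Theorem 6.1.** *For every nonempty $X\subseteq\mathbf C$,*

$$\dim_{\rm FS}(X)=\dim_{\rm H}(\widehat X)=\max_{K\in\mathcal V(X)}\inf_Kh,\qquad{\rm Dim}_{\rm FS}(X)=\dim_{\rm P}(\widehat X)=\max_{K\in\mathcal V(X)}\max_Kh.$$

Entropy can jump upward in the passage to the closure. We now measure the effect of such jumps on sets defined by ergodic averages.

**Definition.** Let $\Phi$ be a family of continuous real functions on $\mathbf C$. Write $S\approx T$ if

$$\sum_{t<n}\big(\phi(\sigma^tS)-\phi(\sigma^tT)\big)=o(n)\quad\text{for every }\phi\in\Phi.$$

A set is *$\Phi$-saturated* if it is closed under $\approx$. A *level set* consists of all sequences whose averages converge to prescribed values, one for each $\phi\in\Phi$.

Sets determined by the limit points of the averages are $\Phi$-saturated. Let

$$h_\Phi(\mu)=\max\Big\{h(\nu)\ \Big|\ \nu\in\mathcal M,\ \int\phi\,d\nu=\int\phi\,d\mu\text{ for all }\phi\in\Phi\Big\}.$$

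Let $g_\Phi$ be the largest lower semicontinuous function on $\mathcal M$ with $g_\Phi\le h_\Phi$, and put

$$\kappa(\Phi)=\max_{\mathcal M}\,(h-g_\Phi).$$

The maximum exists by upper semicontinuity. Evaluating at the uniform measure shows that $\kappa(\Phi)\ge0$.

Finally, write $S=w_1w_2\cdots$ with $|w_j|=j$, and put $n_J=J(J+1)/2$. Let $\underline e_\Phi(S)$ and $\overline e_\Phi(S)$ be the lower and upper limits of $\frac1{n_J}\sum_{j\le J}j\,h_\Phi(\mu_{w_j})$.

**Theorem 6.2.** *Every nonempty $\Phi$-saturated set $X$ satisfies*

$$\sup_X\underline e_\Phi\le\dim_{\rm H}(X)\le\dim_{\rm FS}(X)\le\sup_X\underline e_\Phi+\kappa(\Phi),$$

$$\sup_X\overline e_\Phi\le\dim_{\rm P}(X)\le{\rm Dim}_{\rm FS}(X)\le\sup_X\overline e_\Phi+\kappa(\Phi).$$

*For every $\epsilon>0$, some countable union of level sets has both gaps at least $\kappa(\Phi)-\epsilon$. Hence the supremum of either gap over all $\Phi$-saturated sets is $\kappa(\Phi)$.*

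**Corollary 6.3.** *Suppose that $\Phi$ is finite and that $\{\int\Phi\,d\mu\mid\mu\in\mathcal M\}$ is a polytope. Then both gaps vanish on all $\Phi$-saturated sets. This applies whenever $\Phi$ consists of one continuous function.*

*Proof.* The function $h_\Phi(\mu)$ is a concave function of the vector $\int\Phi\,d\mu$. A finite concave function on a polytope is lower semicontinuous [22, Theorem 10.2]. Thus $g_\Phi=h_\Phi\ge h$, and $\kappa(\Phi)=0$. □

Wolf [25] showed that $h_\Phi$ can be discontinuous for a pair of Lipschitz functions. For such pairs the gaps can be almost as large as possible.

**Theorem 6.4.** *For every $\epsilon>0$, there are a pair $\Phi$ of Lipschitz functions and a countable union $X$ of its level sets with $\dim_{\rm P}(X)=0$ and $\dim_{\rm FS}(X)>1-\epsilon$.*

## 7 Conclusion

Finite-state and classical dimensions agree on frequency sets because digit counts take only subexponentially many values. Among congruences, this condition is also necessary. Among families of continuous functions, the necessary and sufficient condition is $\kappa(\Phi)=0$. We have not determined the largest gap for sets that are closed only under bounded changes in the ergodic sums of given Lipschitz functions.

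## A Appendix for Section 4

We derive Theorem 4.1 from Theorem 5.1, which is proved independently in Appendix B. Two observations hold for every congruence.

First, if $S_{<n}=x_1\cdots x_J$, then

$$F_\ell(S,n)\le\sum_{j\le J}F(x_j)+\ell(J-1).\tag{A.1}$$

Indeed, at most $J-1$ of the aligned $\ell$-blocks cross a cut, and each contributes at most $\ell$. Those inside $x_j$ contribute at most $F(x_j)$ in total, because $F$ is nonnegative and superadditive.

Second, $F_\ell(S,n)$ is nondecreasing in $n$. The lower and upper limits of $F_\ell(S,n)/n$ may therefore be computed along any increasing sequence $n_j$ with $n_{j+1}/n_j\to1$.

**Proof of Theorem 4.1.** Let $u\equiv v$ mean $\#(u)=\#(v)$. Then $c_n\le(n+1)^m$, so $\gamma=0$. A block of length at most $b$ can be rearranged arbitrarily by at most $b^2$ adjacent transpositions. Working in all blocks in parallel expresses any rewriting as finitely many swaps. Hence swap-closed sets are $\equiv$-saturated.

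Let $a_\ell=\liminf_nF_\ell(S,n)/n$. Applying (A.1) with pieces of length $L$ gives $a_\ell\le a_L+\ell/L$. Thus $a_L\to\sup_\ell a_\ell=\underline e_\equiv(S)$. By (2.1), $a_\ell$ differs from the $\ell$th term in (4.1) by $O(\ell^{-1}\log\ell)$. So $\underline e(S)$ exists and equals $\underline e_\equiv(S)$. The same argument gives $\overline e(S)=\overline e_\equiv(S)$. Theorem 5.1 completes the proof. □

## B Appendix for Section 5

**Proof of Theorem 5.1.** Fix $\ell$. In the manner of enumerative coding [7], define a probability distribution on $\Sigma^\ell$ by

$$P(w)=\frac1{c_\ell\,|\langle w\rangle|}.$$

Let $G$ remember the part of the current aligned $\ell$-block that it has read, and bet the conditional distribution of the next digit under $P$. A complete block $w$ contributes $F(w)+\log c_\ell$ to $L_G$. Therefore

$$L_G(S_{<n})\le F_\ell(S,n)+\frac n\ell\log c_\ell+O(1).$$

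By (3.1), the inequalities of part 1 hold with $\frac1\ell\log c_\ell$ in place of $\gamma$. Let $\ell\to\infty$.

For part 2, let $S=w_0w_1\cdots\in X$ with $|w_i|=\ell$. Every member of $\langle w_0\rangle\langle w_1\rangle\cdots$ is a rewriting of $S$ and so belongs to $X$. By Lemma 3.2(2),

$$\dim_{\rm H}(X)\ge\liminf_n\frac{F_\ell(S,n)}n,\qquad\dim_{\rm P}(X)\ge\limsup_n\frac{F_\ell(S,n)}n.$$

Take suprema over $S$ and $\ell$. □

For Theorem 5.2, we need a stationary process of entropy $\gamma$ that can be recovered from the classes of its blocks.

**Lemma B.1.** *For every congruence, there is an ergodic $\mu\in\mathcal M$ with $h(\mu)=\gamma$ such that distinct strings of positive $\mu$-measure are never congruent.*

*Proof.* Call a string *reduced* if it is lexicographically least in its class. There are $c_n$ reduced strings of length $n$. Every substring of a reduced string is reduced, since otherwise we could replace it by a smaller congruent one.

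Let $Z$ be the set of sequences all of whose prefixes are reduced. It is closed and shift-invariant, and it contains $000\cdots$. Let $z_k\le c_k$ be the number of prefixes of length $k$ of its members.

Fix $k$. By König's lemma, a string with arbitrarily long reduced extensions is a prefix of a member of $Z$. So there is an $r$ with the following property: if a $k$-block in a reduced string is followed by at least $r$ digits, then it is one of the $z_k$ prefixes. Cutting a reduced string into $k$-blocks now gives

$$c_n\le z_k^{n/k}m^{k+r}.$$

Thus $\gamma\le\frac1k\log z_k\le\frac1k\log c_k$, and $Z$ has topological entropy $\gamma$. Every subshift has an ergodic measure of maximal entropy [24]. Take $\mu$ to be such a measure on $Z$. □

Randomizing the blocks of this process adds entropy without destroying the entropy already present.

**Lemma B.2.** *Let $\mu\in\mathcal M$ be ergodic, let $\mu(\Omega)=1$, and let $\ell,\ell'\ge1$. For the strings $w\in\Sigma^\ell$ with $\mu[w]>0$, let $A_w\subseteq\Sigma^{\ell'}$ be nonempty and pairwise disjoint. Put $a=\sum_w\mu[w]\log|A_w|$. Then there are $S=w_0w_1\cdots\in\Omega$ and $T=v_0v_1\cdots$, with $|w_i|=\ell$ and $v_i\in A_{w_i}$, such that*

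$$\dim_{\rm FS}(\{T\})\ge\frac{\ell h(\mu)+a}{\ell'}.$$

*Proof.* Draw $S$ according to $\mu$. Given $S$, draw the $v_i\in A_{w_i}$ independently and uniformly. Let $\nu$ be the law of $T$. By disjointness,

$$\nu[v_0\cdots v_{j-1}]=\mu[w_0\cdots w_{j-1}]\prod_{i<j}|A_{w_i}|^{-1}.$$

Birkhoff's theorem for $\sigma^\ell$ shows that $\frac1j\sum_{i<j}\log|A_{w_i}|$ converges almost surely to a function $\xi(S)$ with mean $a$. Apply the Shannon–McMillan–Breiman theorem to $\mu$, and use monotonicity between the ends of blocks. This gives

$$-\frac1n\log\nu[T_{<n}]\longrightarrow\frac{\ell h(\mu)+\xi(S)}{\ell'}\quad\text{almost surely.}$$

Now apply Lemma 3.2(1) to $P_G$ for each of the countably many gamblers with rational bets. By (3.1), $\dim_{\rm FS}(\{T\})$ is almost surely at least this limit. Finally, $\xi(S)\ge a$ with positive probability. □

**Proof of Theorem 5.2.** Take $\mu$ from Lemma B.1. Since $F$ is superadditive, Kingman's theorem gives a constant $\alpha$ and a set $\Omega$ of full measure such that

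$$\frac{F(S_{<n})}n\to\alpha\quad(S\in\Omega),\qquad\alpha_\ell:=\frac1\ell\sum_{w\in\Sigma^\ell}\mu[w]F(w)\to\alpha.$$

For each $\ell$, apply Lemma B.2 with $\ell'=\ell$ and $A_w=\langle w\rangle$. We obtain $S^{(\ell)}\in\Omega$ with a rewriting of finite-state dimension at least $\gamma+\alpha_\ell$.

Let $X$ consist of all sequences obtained from some $S^{(\ell)}$ by finitely many rewritings. Then $X$ is $\equiv$-saturated and $\dim_{\rm FS}(X)\ge\alpha+\gamma$.

To bound $\dim_{\rm P}(X)$, write $S\to_bT$ if, for every $n$, the string $T_{<n}$ is a prefix of a string congruent to $S_{<n+b}$. If $T$ is a rewriting of $S$ with blocks of length at most $b$, then $S\to_bT$. Indeed, some block ends at a position $n'\in[n,n+b]$, and

$$T_{<n'}\,S[n'..n+b)\equiv S_{<n+b}.$$

Moreover, $S\to_bT$ and $T\to_{b'}U$ imply $S\to_{b+b'}U$. For if $U_{<n}x\equiv T_{<n+b'}$ and $T_{<n+b'}y\equiv S_{<n+b'+b}$, then $U_{<n}xy\equiv S_{<n+b'+b}$.

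Thus $X$ is covered by the countably many sets $\{T\mid S^{(\ell)}\to_bT\}$. The members of such a set have at most $|\langle S^{(\ell)}_{<n+b}\rangle|$ different prefixes of length $n$. By Theorem 3.1, $\dim_{\rm P}(X)\le\alpha$. Theorem 5.1 now gives

$$\alpha+\gamma\le\dim_{\rm FS}(X)\le\dim_{\rm H}(X)+\gamma\le\dim_{\rm P}(X)+\gamma\le\alpha+\gamma,$$

and also $\dim_{\rm FS}(X)\le{\rm Dim}_{\rm FS}(X)\le\dim_{\rm P}(X)+\gamma$. All these inequalities are therefore equalities. □

**Proof of Theorem 5.4.** Let $u\equiv v$ mean that $|u|=|v|$ and $\bar u=\bar v$. Since $\Sigma$ contains the identity, $c_n=|B_n|$. A rewriting with blocks of length at most $b$ has $\Delta_n\le2b$. So part 1 follows from Theorem 5.1.

For part 2, take $\mu$ from Lemma B.1. For $t>0$, let

$$A^t_w=\big\{v\in\Sigma^{\lfloor(1+t)|w|\rfloor}\ \big|\ \bar v=\bar w\big\}.$$

Padding with the identity shows that $\log|A_w^t|$ is nonnegative, superadditive in $w$, and nondecreasing in $t$. By Kingman's theorem, $\frac1n\log|A^t_{S_{<n}}|$ converges almost surely and in mean to a constant $\alpha(t)$. This function is nonnegative and nondecreasing, so $\alpha(2t)-\alpha(t)\to0$ as $t\to0$.

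Fix a rational $t>0$. Choose $\ell$ so that $\ell'=(1+t)\ell$ is an integer and

$$\frac1\ell\sum_{w\in\Sigma^\ell}\mu[w]\log|A^t_w|\ge\alpha(t)-t.$$

The sets $A_w^t$ with $w\in\Sigma^\ell$ and $\mu[w]>0$ are pairwise disjoint. Lemma B.2 gives sequences $S$ and $T$ such that $\frac1n\log|A^{2t}_{S_{<n}}|\to\alpha(2t)$, $\overline{T_{<j\ell'}}=\overline{S_{<j\ell}}$ for all $j$, and

$$\dim_{\rm FS}(\{T\})\ge\frac{\gamma+\alpha(t)-t}{1+t}.$$

Let $X=\{U\mid\Delta_n(T,U)=o(n)\}$. Take $U\in X$ and a large $n$, and put $j=\lceil n/\ell'\rceil$. Then $\overline{U_{<j\ell'}}$ is within distance $tj\ell$ of $\overline{S_{<j\ell}}$. Hence $U_{<n}$ is a prefix of a member of $A^{2t}_{S_{<j\ell}}$. Theorem 3.1(3) gives $\dim_{\rm P}(X)\le\alpha(2t)/(1+t)$. Both gaps of $X$ are therefore at least

$$\frac{\gamma+\alpha(t)-\alpha(2t)-t}{1+t},$$

which tends to $\gamma$ as $t\to0$. □

## C Appendix for Section 6

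Write $F^{(k)}$ for the function $F$ of the congruence $\equiv_k$. We need three standard block-entropy estimates, which we prove in the uniform form used below. The second is a version of an inequality of Ziv and Lempel [26].

**Lemma C.1.** *Fix $k$ and a gambler $G$ with $N$ states. The error terms in parts 1 and 2 are uniform over $w\in\Sigma^n$.*

1. *$F^{(k)}(w)\le nh_k(\mu_w)+o(n)$.*
2. *$L_G(w)\ge nh_k(\mu_w)-\frac nk\log N-o(n)$.*
3. *There are numbers $\eta_n\to0$ such that, for all $n\ge1$ and $\nu\in\mathcal M$, some nonempty $A\subseteq\Sigma^n$ has $\log|A|\ge n(h(\nu)-\eta_n)$ and $\rho(\mu_v,\nu)\le\eta_n$ for all $v\in A$.*

*Proof.* Let $p$ be the empirical distribution of the $n-k+1$ windows $w[t..t+k)$. It differs from $(\mu_w[x])_{x\in\Sigma^k}$ by $O(k/n)$. Hence $\mathcal H(p)=kh_k(\mu_w)+o(1)$.

(1) Let $v$ be uniformly distributed on the class of $w$, so that $v$ has entropy $F^{(k)}(w)$. For each residue modulo $k$, the windows starting at positions with that residue cover all but at most $2k$ positions. Apply subadditivity of entropy and sum over the residues:

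$$kF^{(k)}(w)\le\sum_{t=0}^{n-k}\mathcal H\big(v[t..t+k)\big)+2k^2.$$

The average of the laws of these windows is $p$. By concavity, the sum is at most $n\mathcal H(p)$.

(2) Let $P_q$ be the distribution that $G$ assigns to $\Sigma^k$ when started in state $q$, and let $P=\frac1N\sum_qP_q$. Let $q_t$ be the state after $w[0..t)$. Each digit contributes a nonnegative amount to $L_G(w)$ and lies in at most $k$ windows. Since $P_q\le NP$,

$$kL_G(w)\ge-\sum_{t=0}^{n-k}\log P_{q_t}\big(w[t..t+k)\big)\ge(n-k+1)\Big(-\sum_xp(x)\log P(x)-\log N\Big).$$

Gibbs' inequality gives $-\sum_xp(x)\log P(x)\ge\mathcal H(p)$.

(3) Fix $r$, and write $n=qr+r'$ with $0\le r'<r$. Choose integers $q_u\ge0$ for $u\in\Sigma^r$, with sum $q$ and $|q_u-q\nu[u]|\le1$. Let $A$ consist of the concatenations that use each block $u$ exactly $q_u$ times, followed by $0^{r'}$. By (2.1) over the alphabet $\Sigma^r$,

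$$\log|A|=nh_r(\nu)+o(n)\ge nh(\nu)-o(n).$$

Let $v\in A$, and let $x$ have length $i\le r$. By invariance of $\nu$, the string $x$ occurs $q(r-i+1)\nu[x]+O_r(1)$ times inside the blocks of $v$. There are at most $q(i-1)+r$ other starting positions. Therefore $|\mu_v[x]-\nu[x]|\le i/r+O_r(1/n)$. This bound is trivial for $i>r$, so $\rho(\mu_v,\nu)\le2/r+O_r(1/n)$.

All these errors are uniform in $\nu$. Let $r$ tend to infinity sufficiently slowly with $n$. □

**Proof of Theorem 6.1.** The functions $K\mapsto\min_Kh_k$ and $K\mapsto\max_Kh_k$ are continuous in the Hausdorff metric. Let $a_k$ and $b_k$ be their maxima on $\mathcal V(X)$. Then

$$a_k=\sup_{S\in X}\liminf_nh_k(\mu_{S_{<n}}),\qquad b_k=\sup_{S\in X}\limsup_nh_k(\mu_{S_{<n}}),$$

and the same identities hold with $\widehat X$ in place of $X$. These sequences decrease to limits $a$ and $b$.

We have $F^{(k)}_\ell(S,n)\le F^{(k)}(S_{<n})$, and $\equiv_k$ has growth rate 0. So Theorem 5.1(1) and Lemma C.1(1) give $\dim_{\rm FS}(\widehat X)\le a_k$ and ${\rm Dim}_{\rm FS}(\widehat X)\le b_k$ for every $k$.

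Conversely, fix a gambler with $N$ states. By Lemma C.1(2), the two suprema over $X$ in (3.1) are at least $a_k-\frac1k\log N$ and $b_k-\frac1k\log N$. Let $k\to\infty$. Since $X\subseteq\widehat X$, we conclude that

$$\dim_{\rm FS}(X)=\dim_{\rm FS}(\widehat X)=a,\qquad{\rm Dim}_{\rm FS}(X)={\rm Dim}_{\rm FS}(\widehat X)=b.$$

Since $h\le h_k$, every $K\in\mathcal V(X)$ has $\inf_Kh\le a$ and $\max_Kh\le b$. The sets

$$\{K\in\mathcal V(X)\mid\min_Kh_k\ge a\}\qquad\text{and}\qquad\{(K,\mu)\mid\mu\in K\in\mathcal V(X),\ h_k(\mu)\ge b\}$$

are nonempty and compact, and they decrease with $k$. Their intersections over $k$ supply $K,K'\in\mathcal V(X)$ with $\inf_Kh=a$ and $\max_{K'}h=b$. Theorem 3.3 gives $\dim_{\rm H}(\widehat X)\ge a$ and $\dim_{\rm P}(\widehat X)\ge b$. Theorem 3.1(2) gives the reverse inequalities. □

**Proof of Theorem 6.2.** Write $\kappa=\kappa(\Phi)$.

*Lower bounds.* Let $S=w_1w_2\cdots\in X$ with $|w_j|=j$. Choose $\nu_j$ attaining the maximum that defines $h_\Phi(\mu_{w_j})$. Let $A_j\subseteq\Sigma^j$ be the set that Lemma C.1(3) gives for $\nu_j$.

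Take $T=v_1v_2\cdots\in A_1A_2\cdots$ and $\phi\in\Phi$. By uniform continuity, the sum of $\phi(\sigma^tT)$ over the positions $t$ of the $j$th block is

$$j\int\phi\,d\mu_{v_j}+o(j)=j\int\phi\,d\nu_j+o(j)=j\int\phi\,d\mu_{w_j}+o(j).$$

The corresponding sum for $S$ has the same value up to $o(j)$. An incomplete last block contributes $O(\sqrt n)$ to a sum of length $n$. Hence $T\approx S$, and $A_1A_2\cdots\subseteq X$. Lemma 3.2(2) gives $\dim_{\rm H}(X)\ge\underline e_\Phi(S)$ and $\dim_{\rm P}(X)\ge\overline e_\Phi(S)$.

*Upper bounds.* Fix $\epsilon>0$. The sets $\{\mu\mid h_k(\mu)-g_\Phi(\mu)\ge\kappa+\epsilon\}$ are compact, decrease with $k$, and have empty intersection. One of them is therefore empty. For that $k$,

$$h_k\le h_\Phi+\kappa+\epsilon\quad\text{on }\mathcal M.$$

By (A.1) and Lemma C.1(1), for every $S$ and $\ell$,

$$F^{(k)}_\ell(S,n_J)\le\sum_{j\le J}F^{(k)}(w_j)+\ell J\le\sum_{j\le J}j\,h_\Phi(\mu_{w_j})+(\kappa+\epsilon)n_J+o(n_J).$$

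Thus $\underline e_{\equiv_k}\le\underline e_\Phi+\kappa+\epsilon$ and $\overline e_{\equiv_k}\le\overline e_\Phi+\kappa+\epsilon$. Apply Theorem 5.1(1) and let $\epsilon\to0$.

*Sharpness.* Choose $\mu$ with $h(\mu)-g_\Phi(\mu)=\kappa$. By the definition of $g_\Phi$, there are measures $\nu_j\to\mu$ with $h_\Phi(\nu_j)\le g_\Phi(\mu)+\epsilon$. Let $X_j$ be the level set with values $\int\phi\,d\nu_j$, and let $X=\bigcup_jX_j$.

Every member of $\mathcal V(X_j)$ lies in the closed set of measures with these integrals. Theorem 6.1 gives $\dim_{\rm P}(X_j)\le{\rm Dim}_{\rm FS}(X_j)\le h_\Phi(\nu_j)$. By countable stability,

$$\dim_{\rm P}(X)\le\sup_jh_\Phi(\nu_j).\tag{C.1}$$

By Theorem 3.3, $X_j$ contains a sequence $S$ with $V(S)=\{\nu_j\}$. Hence $\{\mu\}\in\mathcal V(X)$, and Theorem 6.1 gives

$$\dim_{\rm FS}(X)\ge h(\mu).\tag{C.2}$$

Both gaps are therefore at least $\kappa-\epsilon$. □

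**Proof of Theorem 6.4.** We may assume $\epsilon<1$. Grillenberger [13] proved that every number in $[0,1)$ is the entropy of a minimal, uniquely ergodic subshift of $\mathbf C$. Take such a subshift $Z$ whose invariant measure $\mu$ has $h(\mu)>1-\epsilon$. Being infinite and minimal, $Z$ contains no periodic sequence.

Fix $S\in Z$. By minimality, for each $j$ there is an $r_j\ge j$ with $S[r_j..r_j+j)=S_{<j}$. Let $O_j$ be the orbit of the periodic sequence $S_{<r_j}S_{<r_j}\cdots$. Each of its substrings of length $j$ occurs in $S$. So $O_j$ lies within distance $m^{-j}$ of $Z$, while being disjoint from $Z$.

Pass to a subsequence along which the orbits are distinct. Their invariant measures $\nu_j$ converge to $\mu$, because every limit point is an invariant measure on $Z$.

The set $W=Z\cup\bigcup_jO_j$ is closed, and so is each $W\setminus O_j$. Choose distinct numbers $a_j$ with

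$$0<a_j\le{\rm dist}(O_j,W\setminus O_j).$$

The function equal to $a_j$ on $O_j$ and to 0 on $Z$ is 1-Lipschitz on $W$. Extend it to a Lipschitz function $\phi_1$ on $\mathbf C$. Put $\phi_2=\phi_1^2+{\rm dist}(\cdot,W)$ and $\Phi=\{\phi_1,\phi_2\}$.

The measure $\nu_j$ has integrals $(a_j,a_j^2)$. Any $\nu\in\mathcal M$ with these integrals satisfies

$$\int\Big((\phi_1-a_j)^2+{\rm dist}(\cdot,W)\Big)\,d\nu=0,$$

so it is carried by $O_j$. Thus $h_\Phi(\nu_j)=0$ for every $j$.

Let $X$ be the union of the level sets with values $(a_j,a_j^2)$. The proofs of (C.1) and (C.2) use only that $\nu_j\to\mu$. They give $\dim_{\rm P}(X)=0$ and $\dim_{\rm FS}(X)\ge h(\mu)>1-\epsilon$. □
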